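# Multiscale Complexity of Gaussian Ferromagnets: Sign Consensus and Universal Critical Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the multiscale complexity $C_n(k)$ of $n$ ferromagnetically coupled Gaussian spins measures at large scales, and which shapes it takes near the transition. For arbitrary ferromagnetic couplings and every $k>n/2$, the quantity $e^{-C_n(k)}$ is bounded above and below, with absolute constants, by tail probabilities of the number of spins carrying the minority sign. In particular, the information common to all spins is within eight nats of minus the logarithm of the probability that their signs are not unanimous. If the correlation of two random spins tends to a constant in $(0,1)$, the profile tends to an explicit curve. For equal ferromagnetic couplings on vertex-transitive graphs, we classify the limit curves on scales $k=xn$, $0<x<1$. For the infinite-range spin glass, we identify the critical curve in the weaker sense of convergence of moments.

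---

A system with many parts holds information at many scales. Some of it is private to single variables, and some is repeated across large groups. The complexity profile of Bar-Yam [1] assigns to each $k$ the amount $C_n(k)$ shared by at least $k$ of the $n$ variables. It is an alternating sum of up to $2^n$ entropies, so neither its size nor its physical meaning can be read off from the definition.

Metzler and Bar-Yam [2] computed the profile of several Gaussian spin models. Near the transition of unfrustrated models they found a logarithmic divergence added to a curve of fixed shape. For sixteen spins, the curves of the infinite-range magnet and of the square and triangular lattices nearly coincided, while the chain and the spin glass differed. They proposed that the profile records how many spins take part in a collective fluctuation, whatever the topology. The purpose of this paper is to prove a precise form of that proposal for all ferromagnets, and to find the universal shapes.

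Closed-walk expansions of Gaussian information measures have been used at weak correlation [3]. To reach the transition we use instead the known relations between Gaussian fields and random walks [4–7]. Our use of the Ray–Knight theorem follows the work of Ding, Lee and Peres [8] and Zhai [7] on cover times. The spectral condition that selects mean-field behavior on transitive graphs is due to Aldous [9]. Metric limits of such graphs were studied by Benjamini, Finucane and Tessera [10], and a metric circle limit for slowly mixing graphs of fixed degree is announced in [11]. The profile requires convergence of eigenvalues and eigenfunctions, which we prove directly.

Section I fixes notation, and Sec. II collects the random walk tools. Section III relates complexity to agreement of signs. Section IV derives the limit curves and classifies them. Section V treats the models of Ref. [2], and Sec. VI summarizes.

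## I. Gaussian ferromagnets

Let $X=(X_v)_{v\in V}$, with $|V|=n\ge2$, be a centered Gaussian vector with covariance $R=K^{-1}$, where $K=-J$ is positive definite. We call it a *ferromagnet* if $J_{uv}\ge0$ for $u\ne v$ and the nonzero couplings connect $V$. Any connected unfrustrated system takes this form after flipping some spins. We write $\rho_{uv}$ for correlation coefficients and $H$ for entropy in natural units. The profile is

$$C_n(k)=\sum_{j=0}^{k-1}(-1)^{k-j-1}\binom{n-j-1}{k-j-1}\sum_{|A|=n-j}H(X_A).\tag{1}$$

By Möbius inversion there are unique numbers $\iota(S)$, the atoms of Yeung's information measure [12], such that $H(X_A)=\sum_{S\cap A\neq\emptyset}\iota(S)$. In terms of them,

$$C_n(k)=\sum_{|S|\ge k}\iota(S),\qquad I(A):=\sum_{\emptyset\ne B\subseteq A}(-1)^{|B|+1}H(X_B)=\sum_{S\supseteq A}\iota(S).\tag{2}$$

The second identity is inclusion–exclusion. For the first, a set of size $s$ meets $\binom nj-\binom{n-s}{j-s}$ sets of size $n-j$. The coefficient in Eq. (1) equals $\binom{k-n-1}{k-1-j}$, so Vandermonde's identity gives $\iota(S)$ the total weight $1$ if $s\ge k$ and $0$ otherwise.

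The quantity $I(A)$ is the co-information, and $C_n(n)=I(V)$. Rescaling spins changes $\iota$ only on single sites.

We use $E_1(y)=\int_y^\infty e^{-t}dt/t$. This function is convex and decreasing, and $E_1(y)\ge-\gamma-\ln y$, where $\gamma$ is Euler's constant. The difference of the two sides vanishes as $y\to0$.

## II. Random walk interpretation

Normalize all variances to one and fix a site $o$. Put $h_v=R_{ov}>0$ and write

$$X_v=h_v(X_o+\eta_v).$$

The matrix $(h_uK_{uv}h_v)$ has row sums $\delta_{uo}$. Hence the joint density of $X_o$ and $\eta$ is proportional to

$$\exp\Big[-\tfrac12X_o^2-\tfrac12\sum_{\{u,v\}}w_{uv}(\eta_u-\eta_v)^2\Big],\qquad w_{uv}=h_uJ_{uv}h_v.$$

Thus $\eta$ is the free field with conductances $w$, pinned at $\eta_o=0$ and independent of $X_o$.

Run a random walk from $o$ with jump rates $w_{uv}$ until it has spent time $s$ at $o$. Let $t_v$ be the time it has spent at $v$, and let $S_s$ be the set of visited sites.

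**Lemma 1.** If $o\in S$ and $|S|\ge2$, then

$$\iota(S)=\frac12\int_0^\infty e^{-s}\,\mathbb P(S_s=S)\,\frac{ds}s\ \ge0.\tag{3}$$

*Proof.* For $A\not\ni o$, let $c(A)$ be the effective conductance between $o$ and $A$. Excursions from $o$ that reach $A$ occur at rate $c(A)$. By Dirichlet's principle, the variance of $X_o$ given $X_A$ is $1/(1+c(A))$. The mutual information of $X_o$ and $X_A$ is therefore

$$\sum_{S\ni o,\ S\cap A\ne\emptyset}\iota(S)=\tfrac12\ln(1+c(A))=\frac12\int_0^\infty e^{-s}\,\mathbb P(S_s\cap A\ne\emptyset)\,\frac{ds}s.$$

Möbius inversion on $V\setminus\{o\}$ gives the claim. ∎

This is a form of Le Jan's determinant formula for loop measures [4]. We also use three published results.

**(a) Lupu's coupling [5].** The field $X$ can be coupled with the Poisson ensemble of random walk loops of intensity $1/2$ so that its sign is constant on every loop.

By [4], the mean number of loops that stay in $B$ and visit at least two sites is $\frac12\ln(\prod_{v\in B}K_{vv}/\det K_B)$. This equals $\sum_{S\subseteq B,\,|S|\ge2}\iota(S)$, because $\sum_{S\subseteq B}\iota(S)=H(X_B\mid X_{V\setminus B})$. So for $k\ge2$, the number of loops visiting at least $k$ sites is Poisson with mean $C_n(k)$.

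**(b) The Ray–Knight theorem [6].** If $\eta$ is independent of the walk, the vectors $(2t_v+\eta_v^2)_v$ and $((\eta_v+\sqrt{2s})^2)_v$ have the same law.

**(c) Zhai's domination [7].** The vector $(\sqrt{2t_v})_v$ is stochastically dominated by $(\max\{\eta_v+\sqrt{2s},0\})_v$.

## III. Complexity and consensus

Let $M$ be the size of the minority, that is, the smaller of the numbers of positive and negative spins.

**Theorem 1.** (i) For every ferromagnet and every $n/2<k\le n$, with $j=n-k+1$,

$$\mathbb P(M\ge j)\ \le\ e^{-C_n(k)}\ \le\ 2000\,\mathbb P(M\ge j/8).\tag{4}$$

In particular, $0\le-\ln\mathbb P(M>0)-C_n(n)<8$.

(ii) Suppose that along a sequence of ferromagnets $\min_{u,v}\rho_{uv}\to1$ and $\mathbb P(M=0)\to\operatorname{erfc}(y)$, with $0<y<\infty$. Then $C_n(n)\to\frac12E_1(y^2)$.

Some shift in $j$ is unavoidable in Eq. (4). If $j<n/2$ spins are nearly independent of everything and the others are tightly bound, then $C_n(k)\approx0$ while $\mathbb P(M\ge j)\approx2^{-j}$.

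*Proof of (i).* A loop visiting at least $k$ sites forces $M<j$, so (a) gives the left inequality.

For the right one, put $j_0=\lceil j/8\rceil-1$ and $Q=\mathbb P(M>j_0)>0$. Then $8j_0\le n-k<n/2$. Since $C_n(k)\ge0$, we may assume $Q\le1/2000$. The idea is to rotate a configuration continuously into its negative. If large minorities are rare, most spins must change sign almost simultaneously.

Let $X'$ be an independent copy of $X$, and write $X_v+iX_v'=r_ve^{i\alpha_v}$. For each angle $\varphi$, the vector $(r_v\cos(\varphi-\alpha_v))_v$ has the law of $X$. The set of angles at which its minority exceeds $j_0$ has period $\pi$ and mean length $\pi Q$ per period. With probability at least $19/20$, this length is at most $20\pi Q$.

On that event there is an angle at which at most $j_0$ spins are negative. Half a turn later at most $j_0$ are positive. Consider the first entrance into the second condition and the last exit from the first condition before it. Between these two angles the minority exceeds $j_0$, and at least $n-2j_0$ spins change from positive to negative in the closed interval they bound. Hence $n-2j_0$ of the phases $\alpha_v$ lie in an arc of length $20\pi Q$.

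Averaging over sites gives a fixed site $o$ such that, with probability at least $\frac{19}{20}\cdot\frac78>0.83$, all but $2j_0$ phases are within $20\pi Q$ of $\alpha_o$. By rotation invariance,

$$e^{-i\alpha_o}(X_v+iX'_v)=h_v(r_o+\eta'_v+i\eta_v),$$

where $\eta,\eta'$ are independent pinned fields, independent of $r_o$. So, with probability at least $0.83$, all but $2j_0$ sites satisfy

$$|\eta_v|\le\epsilon\,(r_o+|\eta'_v|),\qquad\epsilon=\tan(20\pi Q)\le63Q.$$

The same holds with $\eta$ and $\eta'$ exchanged, and $\mathbb P(r_o>4)=e^{-8}$. Set $b=540Q$. Combining the three events, with probability greater than $0.65$ all but $4j_0$ sites satisfy

$$|\eta_v|\le\frac{4\epsilon}{1-\epsilon}<\frac b2.$$

Now take $s=b^2/2$. By (b), with probability greater than $0.65$ all but $4j_0$ sites satisfy $2t_v+\eta_v^2>b^2/4$. With probability greater than $0.3$ both of the last two events occur, and then $|S_s|\ge n-8j_0\ge k$.

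Let $\Lambda=\inf\{s':|S_{s'}|\ge k\}$. Successive stretches of the walk, each spending time $s$ at $o$, are independent, so $\mathbb E\Lambda\le4s=2b^2$. Lemma 1 and Jensen's inequality give

$$C_n(k)\ge\tfrac12\,\mathbb E\,E_1(\Lambda)\ge\tfrac12E_1(2b^2)\ge-\tfrac12\ln(2e^\gamma b^2).$$

Therefore $e^{-C_n(k)}\le2b\le2000Q$. ∎

*Proof of (ii).* Fix any site $o$. Then $\delta^2:=\max_v\operatorname{Var}\eta_v=\max_v(\rho_{ov}^{-2}-1)$ tends to zero. By Gaussian concentration, $\max\eta$ and $-\min\eta$ deviate from their common mean $b_n$ with sub-Gaussian tails of width $\delta$. Thus $\mathbb P(M=0)=\mathbb P(|X_o|>b_n)+o(1)$, and $b_n\to\sqrt2\,y$.

For $s<y^2$, (c) gives $\mathbb P(S_s=V)\le\mathbb P(-\min\eta<\sqrt{2s})\to0$.

For $s>y^2$, (b) shows that $\min_v(2t_v+\eta_v^2)$ exceeds a positive constant with probability tending to one. At an unvisited site, chosen independently of $\eta$, this expression would tend to zero in probability. Hence $\mathbb P(S_s=V)\to1$.

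For $s\le y^2/2$ and large $n$, the bound from (c) is at most $e^{-c/\delta^2}$ with $c>0$. Also $\mathbb P(S_s=V)\le s/\delta^2$, because the walk must reach a site at resistance $\delta^2$ from $o$. The geometric mean of these bounds is eventually at most $\sqrt s$. Dominated convergence in Eq. (3), with $S=V$, finishes the proof. ∎

## IV. Universal shapes

### A. Limit curves

On scales $k=xn$ we can obtain exact limits. They are built from a small space that carries the slow modes, together with independent noise that represents all other modes.

A *skeleton* is a space $\Omega$, with uniform probability measure $du$, and an operator $\mathcal L$ of one of two kinds:

- $\Omega$ has $q\ge1$ points, and $\mathcal L$ is the Laplacian of a connected weighted graph with transitive symmetry.
- $\Omega=\mathbb R/\mathbb Z$, and $\mathcal L=-(12\theta)^{-1}d^2/du^2$.

Let $0=\mu_0<\mu_1\le\cdots$ be the eigenvalues, with real orthonormal eigenfunctions $\psi_j$. We require $\theta:=\sum_{j\ge1}1/\mu_j\le1$, which agrees with the parameter of the circle. The noise level is $\sigma=1-\theta$. For $m>0$ put

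$$g_m(u,v)=\sum_{j\ge0}\frac{\psi_j(u)\psi_j(v)}{m+\mu_j}.$$

Let $\ell_t(u)$ be the occupation density of the Markov process generated by $-\mathcal L$. The loop measure is

$$\langle\Psi\rangle_m=\frac12\int_\Omega do\ \mathbb E_o\int_0^\infty\Psi(\ell_t)\,e^{-mt}\,\frac{d\ell_t(o)}t.\tag{5}$$

Put $p(u)=1-e^{-\ell(u)/\sigma}$, understood as the indicator of $\ell(u)>0$ when $\sigma=0$. The curve of the skeleton is

$$F(x,m)=\langle\mathbf 1\{Y\ge x\}\rangle_m,\qquad Y=\int_\Omega p(u)\,du.\tag{6}$$

The distribution of $Y$ has no atoms in $(0,1)$, since almost surely $Y_t=x$ for at most one $t$. Indeed, if $\sigma>0$, then $Y_t$ increases strictly. On the circle with $\sigma=0$, $Y_t$ is the length of the Brownian range, which exceeds $x$ immediately after reaching it. Finite skeletons with $\sigma=0$ are an exception, and will not occur as limits.

**Lemma 2.** Let $u_1,\dots,u_N\in\Omega$ with $N\ge2$, distinct if $\sigma=0$. The Gaussian vector with covariance $G_{ab}=g_m(u_a,u_b)+\sigma\delta_{ab}$ has co-information

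$$I(G)=\Big\langle\prod_{a=1}^Np(u_a)\Big\rangle_m.\tag{7}$$

*Proof.* Let $g=(g_m(u_a,u_b))$ and $T=\sum_a\ell(u_a)$. Expand $T_t^r$ as a time-ordered integral and use the Markov property. Since $\int g_m(u,o)g_m(o,v)\,do=-\partial_mg_m(u,v)$, this gives

$$\int do\ \mathbb E_o\int_0^\infty T_t^r e^{-mt}d\ell_t(o)=-r!\operatorname{tr}(g^{r-1}\partial_mg).$$

Integrating from $m$ to infinity yields $\langle T^r\rangle_m=\frac12(r-1)!\operatorname{tr}g^r$. Hence

$$\langle1-e^{-sT}\rangle_m=\tfrac12\ln\det(1+sg)$$

for small $s$, and for all $s>0$ by analyticity. Take $s=1/\sigma$ and form the alternating sum over subsets of the points. The case $\sigma=0$ follows by monotone convergence. ∎

### B. Finite samples determine the shape

**Theorem 2.** Fix $m>0$ and a skeleton that is a circle or has $\sigma>0$. Consider any sequence of ferromagnets with $n\to\infty$. Suppose that, for every $N$, the correlation matrix of $N$ independently and uniformly chosen spins converges in law to $G/G_{11}$, with $u_1,\dots,u_N$ independent and uniform. Then

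$$C_n(\lceil xn\rceil)\to F(x,m)<\infty\qquad(0<x<1).$$

In particular, if the correlation of two random spins tends in probability to $\rho\in(0,1)$, then

$$C_n(\lceil xn\rceil)\to\frac12E_1\Big(m\ln\frac1{1-x}\Big),\qquad m=\frac{1-\rho}\rho.\tag{8}$$

*Proof.* We use the moment method, with a cutoff on nearly identical spins. The limiting correlation $\rho(u_1,u_2)=G_{12}/G_{11}$ is almost surely less than one. Given $0<\epsilon<x^2$, choose a continuous $\chi:[0,1]\to[0,1]$ that vanishes near $1$ and satisfies $\mathbb E\chi(\rho(u_1,u_2))>1-\epsilon$. Put

$$W_n(S)=\frac1{n^2}\sum_{u,v\in S}\chi(\rho_{uv}),\qquad W=\iint\chi(\rho(u,v))\,p(u)p(v)\,du\,dv.$$

Let $\nu_n$ place mass $\iota(S)W_n(S)$ at $|S|/n$, for each $S$. It is a positive measure by Lemma 1, since $W_n$ vanishes on single sites. Let $\nu(dy)=\langle W\,\mathbf 1\{Y\in dy\}\rangle_m$.

By Eqs. (2) and (7), the moments of order $N-2$ of these measures are

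$$\mathbb E\big[\chi(\rho_{U_1U_2})\,I(\{U_1,\dots,U_N\})\big]\quad\text{and}\quad\mathbb E\big[\chi(\rho(u_1,u_2))\,I(G)\big],$$

where the $U_a$ are the sampled sites. Each co-information lies between zero and the mutual information $-\frac12\ln(1-\rho^2)$ of the first pair, so the integrands are uniformly bounded. Repeated sites have vanishing probability, and co-information is continuous on positive definite matrices. Thus all moments converge, and $\nu_n\to\nu$ weakly on $[0,1]$.

Since $\nu$ has no atom at $x$,

$$\int_{[x,1]}y^{-2}d\nu_n\to\int_{[x,1]}y^{-2}d\nu.$$

Now $Y^2-\epsilon\le W\le Y^2$, and the same bounds relate $W_n(S)$ to $|S|/n$ for large $n$. The two integrals therefore lie between $1-\epsilon/x^2$ and $1$ times $C_n(\lceil xn\rceil)$ and $F(x,m)$, respectively. Let $\epsilon\to0$.

For the one-point skeleton, $g_m=1/m$, $\sigma=1$ and $\ell_t=t$. This gives Eq. (8). ∎

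### C. Homogeneous lattices

Take a connected simple vertex-transitive graph of degree $d$. Let the self-interaction be $-1$ and the coupling on each edge be $a$, with $0<a<a_c=1/d$. Write $0=\lambda_0<\lambda_1\le\cdots$ for the eigenvalues of the graph Laplacian $L$, and put

$$\tau=\sum_{j\ge1}\frac1{\lambda_j},\qquad m=\tau\Big(\frac1a-\frac1{a_c}\Big).\tag{9}$$

Then $R$ is proportional to $(m+\tau L)^{-1}$. Every sequence of such graphs with $n\to\infty$ has a subsequence of one of the three types below.

**Theorem 3.** In each of the following cases, for every $\epsilon>0$,

$$\sup_{0<a<a_c}\ \sup_{\epsilon\le x\le1-\epsilon}\big|C_n(\lceil xn\rceil)-F(x,m)\big|\to0.\tag{10}$$

1. If $\lambda_1\tau\to\infty$, the skeleton is a point.
2. If $\lambda_1\tau$ has a finite limit and $d/n\to0$, then $\theta=\lim\pi^2/(3\lambda_1\tau)$ is at most $1$, and the skeleton is the circle with this parameter.
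3. If $\lambda_1\tau$ has a finite limit and $d/n\to\delta>0$, then Eq. (10) holds along a further subsequence, for a skeleton with $2\le q\le1/\delta$ points and $\sigma>0$.

*Proof.* Let $\phi_j$ be real eigenfunctions of $L$, orthonormal for the uniform probability measure, and put $\mu_j^n=\tau\lambda_j$. Since $\sum_{j\ge1}1/\mu_j^n=1$, we have $\mu_j^n\ge j$. Pass to a subsequence on which $\mu_j^n\to\mu_j\in[j,\infty]$ for every $j$. Then $\sum_{j\ge1}1/\mu_j\le1$. In cases 1 and 2 the limit curve will not depend on the subsequence, so this loses nothing.

Call $r$ a *gap* if $\mu_r<\mu_{r+1}$. We claim that, along a further subsequence, the finite $\mu_j$ are the eigenvalues of a skeleton of the stated type. We also claim that for each gap $r$, the vector $\Phi=(\phi_1,\dots,\phi_r)$ at a random site converges in law to $(\psi_1,\dots,\psi_r)(u)$, for some choice of eigenbasis. In case 1 there is nothing to prove. Otherwise fix a gap $r\ge1$.

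*Step 1: the slow modes trace out an orbit.* For large $n$, the span of $\phi_1,\dots,\phi_r$ is invariant under automorphisms. These act through a finite group $\mathcal G_n\subset O(r)$, and $\Phi(V)$ is one orbit. By transitivity, $|\Phi(v)|^2=r$ and

$$\tau\sum_{u\sim v}|\Phi(u)-\Phi(v)|^2=2\sum_{j\le r}\mu_j^n\le B\tag{11}$$

for every $v$, with $B$ independent of $n$. Since $\tau L\Phi$ is bounded, Taylor's formula and Eq. (11) give

$$\|\tau L(f\circ\Phi)\|_\infty\le c(f)\tag{12}$$

for every smooth $f$ on $\mathbb R^r$.

Along a subsequence, $\Phi(o)\to z_0$ and $\mathcal G_n$ converges in the Hausdorff metric to a closed subgroup $\mathcal G$. The uniform measures on $\mathcal G_n$ converge to Haar measure, since any limit is invariant. The orbit $\Omega=\mathcal Gz_0$ is a compact smooth submanifold, possibly finite. The sets $\Phi(V)$ converge to $\Omega$, and the law of $\Phi$ converges to its normalized volume $du$. The coordinate functions $\psi_1,\dots,\psi_r$ on $\Omega$ are orthonormal and have mean zero.

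Write $\mathcal E_n(f,h)=n^{-1}\sum_v(f\circ\Phi)\,\tau L(h\circ\Phi)$. Note also that $\sum\lambda_j=nd$ implies $\tau\ge(n-1)^2/(nd)$.

*Step 2: sparse graphs give a circle.* If $d/n\to0$, then $\tau\to\infty$. By Eq. (11), the images of all edges have lengths tending to zero. Hence $\Omega$ is connected. It is not a point, because $\psi_1$ has mean zero and norm one.

Along a subsequence, the matrices

$$\frac\tau2\sum_{u\sim o}(\Phi(u)-\Phi(o))(\Phi(u)-\Phi(o))^T$$

converge to a positive semidefinite matrix $\Sigma$. Taylor expansion along the short edges gives

$$\mathcal E_n(f,h)\to\mathcal E(f,h)=\int_{\mathcal G}\nabla f(Oz_0)^T\,O\Sigma O^T\,\nabla h(Oz_0)\,dO.\tag{13}$$

Suppose $\dim\Omega\ge2$. For every $N$ we can place $N+1$ smooth bumps of radius $cN^{-1/2}$, centered on $\Omega$, with disjoint supports. They are orthogonal both in $L^2(du)$ and for $\mathcal E$, and each has Rayleigh quotient $O(N)$. The min–max principle gives $\mu_N=O(N)$, contradicting $\sum1/\mu_N\le1$. So $\Omega$ is a closed curve. Parametrize it by $u\in\mathbb R/\mathbb Z$, proportionally to arc length.

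Let $\xi$ be normal to $\Omega$ at $z_0$. Choose a smooth $f$ that vanishes on $\Omega$ and has $\nabla f(z_0)=\xi$. Then $f\circ\Phi\to0$ uniformly, so Eq. (12) gives $\mathcal E(f,f)=0$. The integrand in Eq. (13) is continuous and nonnegative, and therefore $\xi^T\Sigma\xi=0$. Only the tangent direction remains:

$$\mathcal E(f,h)=c\int_0^1f'h'\,du.$$

Passing to the limit in the eigenvalue equations, tested against $f\circ\Phi$, gives $-c\psi_j''=\mu_j\psi_j$. Thus $c>0$, and orthonormality gives $\mu_j\ge4\pi^2c\lceil j/2\rceil^2$ for $j\le r$. Min–max with trigonometric test functions gives the opposite inequality for every $j$.

All $\mu_j$ are therefore finite, and there are arbitrarily large gaps. Since $4\pi^2c=\mu_1$ for each of them,

$$\mu_j=\mu_1\lceil j/2\rceil^2,\qquad\theta=\sum_{j\ge1}\frac1{\mu_j}=\frac{\pi^2}{3\mu_1}\le1.$$

A diagonal subsequence over the gaps proves the claim in case 2.

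*Step 3: dense graphs give blocks.* Suppose $d/n\to\delta>0$. Since $\tau\ge1/2$, Eq. (11) shows that at most $2B/\epsilon^2$ neighbors of $o$ are mapped farther than $\epsilon$ from $\Phi(o)$. Hence $z_0$ has mass at least $\delta$, and $\Omega$ has $q\le1/\delta$ points. Orthonormality gives $r\le q-1$. We may therefore take $r$ to be the largest gap, so that $\mu_{r+1}=\infty$.

Choose smooth functions $f_1,\dots,f_q$, each equal to one near one point of $\Omega$ and zero near the others. For large $n$, the $f_a\circ\Phi$ are the indicators of a partition of $V$. Each $L(f_a\circ\Phi)$ is a nonzero integer vector, so Eq. (12) shows that $\tau$ is bounded.

By Eq. (12), the matrices $q\,\mathcal E_n(f_a,f_b)$ converge along a subsequence to a weighted graph Laplacian $\mathcal L$. It is $\mathcal G$-invariant, because elements of $\mathcal G_n$ close to $O\in\mathcal G$ permute the blocks as $O$ permutes $\Omega$. Min–max gives $\mu_{q-1}<\infty$, so $r=q-1$. The eigenvalue equations pass to the limit as $\mathcal L\psi_j=\mu_j\psi_j$. In particular the weighted graph is connected. Finally, $\lambda_j\le2d$ gives

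$$\sigma=\lim\sum_{j>r}\frac1{\tau\lambda_j}\ge\liminf\frac{n-1-r}{2d\tau}>0.$$

*Step 4: convergence for fixed $m$.* The covariance is proportional to

$$g_m^n(u,v)=\sum_j\frac{\phi_j(u)\phi_j(v)}{m+\mu_j^n}.$$

At two independent random sites, the terms with $j>r$ have mean square

$$\sum_{j>r}(m+\mu_j^n)^{-2}\le1/\mu_{r+1}^n.$$

By the claim, the sampled off-diagonal entries thus converge jointly to those of $G$. The diagonal is constant by transitivity, and dominated convergence gives

$$g_m^n(v,v)=\frac1m+1-\sum_{j\ge1}\frac m{\mu_j^n(m+\mu_j^n)}\ \longrightarrow\ g_m(u,u)+\sigma.$$

Theorem 2 now gives convergence for each $x$ and $m$.

*Step 5: uniformity.* The graph, with operator $\tau L$, is itself a skeleton with $\sigma=0$. By Lemma 2 and Eq. (2), $\iota(S)$ is the mass of loops with range $S$ whenever $|S|\ge2$. If $T_k$ is the time at which the walk first has visited $k$ sites, Eq. (5) gives

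$$-2\,\partial_mC_n(k)=g_m^n(o,o)-\mathbb E_o\int_0^{T_k}e^{-mt}d\ell_t(o).$$

The first term lies between $1/m$ and $1/m+1$. The mean local time at $o$ before hitting $v$ is the resistance $\sum_{j\ge1}(\phi_j(o)-\phi_j(v))^2/\mu_j^n$, whose sum over $v$ is $2n$. At least $n-k+1$ sites are first hit at or after $T_k$, so the second term is at most $2n/(n-k+1)$. Hence

$$\big|\partial_m\big[C_n(k)+\tfrac12\ln m\big]\big|\le\frac n{n-k+1}.\tag{14}$$

Together with monotonicity in $x$ and continuity of the limit, this gives uniform convergence for $0<m\le m_0$. For $m\ge m_0$, both profiles lie between zero and their values at $(\epsilon,m_0)$. Since $F(\epsilon,m_0)\to0$ as $m_0\to\infty$, Eq. (10) follows. ∎

### D. The fixed shape

Equation (14) passes to the limit. Each curve in Theorem 3 therefore has a *critical shape* $F_*$ with

$$\big|F(x,m)+\tfrac12\ln m-F_*(x)\big|\le\frac m{1-x}.\tag{15}$$

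This is the separation into a logarithm and a fixed curve observed in Ref. [2]. The shape identifies the class: for $\sigma>0$, as $x\to0$,

$$F_*(x)\sim\begin{cases}\dfrac q2\ln\dfrac1x&\text{for }q\text{ points},\\[2mm]\sqrt{\dfrac{3\theta}{\pi(1-\theta)x}}&\text{for the circle}.\end{cases}\tag{16}$$

To prove this, put $Z(t)=\sum_je^{-\mu_jt}$ and $U(s)=\frac12\int_s^\infty e^{-t}Z(t)\,dt/t$. Since $Y_t\le t/\sigma$, we have $F(x,1)\le U(\sigma x)$. Transition densities are at most $Z(t)$, so the Markov property at $s=(1+\epsilon)\sigma x$ gives

$$F(x,1)\ge U(s)-\mathbb P(Y_s<x)\int_0^\infty\frac{e^{-t}Z(t)}{s+t}\,dt.$$

As $t\to0$, $Z(t)\to q$ in the finite case and $Z(t)\sim\sqrt{3\theta/(\pi t)}$ on the circle. In both cases the last integral is $O(U(s))$. Its prefactor tends to zero, because $\max_u\ell_s(u)\to0$ implies $Y_s\sim s/\sigma$. Thus $F(x,1)\sim U(\sigma x)$, and Eq. (15) gives Eq. (16).

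## V. Application to specific models

### A. Infinite-range magnet, square and triangular lattices

For the complete graph, $\lambda_1\tau=n-1$. On a periodic $b\times b$ square or triangular lattice, the mode with integer wave vector $\mathbf p$, $|p_i|\le b/2$, has eigenvalue of order $|\mathbf p|^2/b^2$. Hence $\lambda_1\tau$ is of order $\ln b$.

All three ferromagnets therefore have the same limit, Eq. (8), with

$$F_*(x)=-\frac12\Big[\gamma+\ln\ln\frac1{1-x}\Big].$$

The similarity seen for sixteen spins becomes an identity. The lattice enters only through the scale $\tau$ in Eq. (9).

### B. 1-D spin chain

Here $\tau=(n^2-1)/12$ and $\lambda_1\sim4\pi^2/n^2$, so $\theta=1$. Put $2\cosh\xi=1/a$. The determinant of $K$ is $a^i\sinh((i+1)\xi)/\sinh\xi$ on an arc of $i<n$ sites, and $4a^n\sinh^2(n\xi/2)$ on the ring.

By Lemma 1, $\iota$ is carried by arcs and by $V$. So $\sum_{|S|<k}\iota(S)$ is $n$ times the difference of $H(X_B\mid X_{V\setminus B})$ between arcs of $k-1$ and $k-2$ sites. For $k\ge2$ this yields

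$$C_n(k)=\frac n2\ln\frac{\sinh k\xi}{\sinh(k-1)\xi}-\ln\Big(2\sinh\frac{n\xi}2\Big).$$

At fixed $m$ we have $n\xi\to\omega=\sqrt{12m}$, and

$$F(x,m)=\frac\omega2\coth\omega x-\ln\Big(2\sinh\frac\omega2\Big),\qquad F_*(x)=\frac1{2x}-\frac12\ln12.$$

### C. Long bars

Take a periodic cubic lattice of size $b'\times b\times b$, with $b'/b^2\to c\in(0,\infty)$. Modes that are constant across the bar contribute $(b'^2-1)/12$ to $\tau$.

A nonzero transverse eigenvalue $2\cosh\xi-2$ contributes $b'\coth(b'\xi/2)/(2\sinh\xi)$. Here $b'\xi\to\infty$ uniformly, so these terms form a Riemann sum equal to $(g_3+o(1))n$. The constant $g_3\approx0.2527$ is the diagonal Green function of the infinite cubic lattice.

Since $\lambda_1\sim4\pi^2/b'^2$, we get $\theta=c/(c+12g_3)$. Every curve between the mean-field and chain shapes is therefore realized. By Eq. (16) they are all different.

### D. Block matrices

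Take $q\ge2$ complete graphs of equal size, and join corresponding sites of all blocks. There are $q-1$ eigenvalues equal to $q$, and all higher ones are asymptotic to $n/q$. This gives a $q$-point skeleton, with $d/n\to1/q$.

By Eq. (16), its shape belongs to neither of the sparse classes. The condition $d/n\to0$ in Theorem 3 thus cannot be replaced by any fixed positive bound on $d/n$.

### E. Infinite-range spin glass

Let $J_{vv}=-1$ and $J_{uv}=J_{vu}=ar_{uv}$, with independent standard Gaussians $r_{uv}$. Let $a_c>0$ be the transition point of the sample. Positivity of $\iota$ is lost, but the moments of the profile can still be computed.

**Theorem 4.** Fix $m>0$ and put $a=a_c(1-m/n)$. For every integer $p\ge1$, in probability,

$$\frac1n\sum_{k=2}^n\Big(\frac{k-1}n\Big)^pC_n(k)\ \to\ \int_0^1x^pF_{\rm sg}(x,m)\,dx,$$

where

$$F_{\rm sg}(x,m)=\tfrac12E_1\big(m[(1-x)^{-2}-1]\big).\tag{17}$$

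*Proof.* Let $e_1\ge\dots\ge e_n$ be the eigenvalues of the zero-diagonal matrix $W=(r_{uv}/\sqrt n)$. We use the following limits in probability [13, Theorem 3.3, Lemma 3.4 and Eq. (2.7)]:

$$e_1\to2,\qquad e_n\to-2,\qquad n(e_1-e_2)\to\infty,\qquad\frac1n\sum_{j\ge2}\frac1{e_1-e_j}\to1.\tag{18}$$

The covariance is proportional to $\tilde R=(z-W)^{-1}$, with $z=e_1/(1-m/n)$.

Delete the first $N$ rows and columns of $W$, and call the remaining eigenvalues $e'_j$. At $z'=e'_1+s/n$ with $s>0$, the Schur complement of $z'-W$ on the deleted sites is

$$T(s)=z'-W_{[N]}-\frac1n\sum_j\frac{y_jy_j^T}{z'-e'_j}.$$

The $y_j$ are independent standard Gaussian vectors in $\mathbb R^N$, independent of the $e'_j$. By Eq. (18), the coefficients with $j\ge2$ have sum tending to one and maximum tending to zero. Writing $y=y_1$, Chebyshev's inequality gives

$$T(s)=1-yy^T/s+o(1).$$

Monotonicity in $s$ makes this uniform on compact subsets of $(0,\infty)$.

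The matrix $T(s)$ is positive definite exactly when $z'>e_1$. Hence $n(e_1-e'_1)=|y|^2+o(1)$, and $z$ corresponds to $s=|y|^2+2m+o(1)$. It follows that $\tilde R_{[N]}$ converges in law to $1+yy^T/(2m)$.

For $N\ge2$, the co-information of this matrix is $\frac12\int_0^\infty e^{-2mt}\prod_a(1-e^{-ty(a)^2})\,dt/t$, where the $y(a)$ are the coordinates of $y$. Its mean is

$$\frac12\int_0^\infty e^{-2mt}\big[1-(1+2t)^{-1/2}\big]^N\frac{dt}t=N\int_0^1x^{N-1}F_{\rm sg}(x,m)\,dx.\tag{19}$$

The average of $I(A)$ over all $N$-element sets converges in probability to this value. For a bounded continuous truncation of $I$, exchangeability gives convergence of the mean. The limit for $2N$ sites shows that disjoint blocks become independent, so the variance vanishes.

To remove the truncation, note that with probability tending to one $\tilde R\ge1/5$ and $n^{-1}\operatorname{tr}\tilde R$ is bounded, by Eq. (18). Hadamard's inequality then gives $I(A)^2\le c_N\sum_{v\in A}\tilde R_{vv}$, so the average of $I(A)^2$ is bounded.

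Finally, Eq. (2) gives

$$\sum_k\binom{k-1}{N-1}C_n(k)=\sum_{|A|=N}I(A).$$

Expand $(k-1)^p$ in these binomial coefficients, with $2\le N\le p+1$. Only $N=p+1$ survives division by $n^{p+1}$, and Eq. (19) gives the result. ∎

The Gaussian amplitudes $y(a)$ of the soft mode account for the difference from the ferromagnet. Many spins are only weakly attached to that mode, so the curve falls more steeply as $x\to1$.

### F. Triangular antiferromagnet

Frustration can also destroy the fixed shape. Take periodic side lengths divisible by three, and let $\kappa=1+3a$ decrease to zero at fixed $n$. The soft modes are the vectors that are constant on the three sublattices and sum to zero. If $A$ meets $i$ sublattices, then

$$H(X_A)=\tfrac12\min(i,2)\ln(1/\kappa)+O(1).$$

In units of $\frac12\ln(1/\kappa)$, the divergent atoms are $+1$ on each union of two sublattices and $-1$ on $V$. Hence $C_n(k)\to+\infty$ for $k\le2n/3$, while $C_n(k)\to-\infty$ for $k>2n/3$. In particular, Theorem 1 cannot hold for couplings of arbitrary sign.

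## VI. Summary

For ferromagnetic Gaussian spins, large-scale complexity measures how rarely a substantial minority opposes the prevailing sign. This holds for every size and every coupling matrix, with absolute constants. At the largest scale, a sum of $2^n-1$ entropies is determined up to a bounded error by the probability of unanimity.

The critical shapes are collected in Table I. On sparse vertex-transitive graphs they form a single family, indexed by $\theta\in[0,1]$, whose endpoints are the infinite-range magnet and the chain.

| Structure | Skeleton | Critical shape $F_*(x)$ |
|---|---|---|
| Infinite-range, square, triangular ferromagnets | point | $-\frac12[\gamma+\ln\ln\frac1{1-x}]$ |
| Long bars | circle, $0<\theta<1$ | $\sim\sqrt{3\theta/[\pi(1-\theta)x]}$ as $x\to0$ |
| Chain | circle, $\theta=1$ | $\frac1{2x}-\frac12\ln12$ |
| $q$ dense blocks | $q$ points | $\sim\frac q2\ln\frac1x$ as $x\to0$ |
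| Spin glass (moments only) | not applicable | $-\frac12[\gamma+\ln((1-x)^{-2}-1)]$ |

*Table I. Limit profiles as $m\to0$, after subtracting the divergence $\frac12\ln(1/m)$.*

The spin glass result is weaker than the ferromagnetic ones. Convergence of moments does not exclude rapid oscillations in $k$, and we have not proved that the spin glass profile converges pointwise.
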